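# Linearized Optimal Transport PCA: Sharp Limits of the Sparse Sampling Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

When $n$ random probability measures are each observed through $m$ points, Gachon, Bigot and Cazelles estimate the covariance operator of their embeddings at the rate $n^{-1/2}+m^{-\alpha}$ and show that the first term is optimal. We determine how far the second term can be lowered for linearized optimal transport in dimension $d\ge3$. For densities of smoothness $s-1$, their exponent is $\alpha=s/(2s-2+d)$. Once $n$ exceeds a fixed power of $m$, we prove that the minimax rate is $(m^{\alpha}\min\{m,\log n\}^{1-\alpha})^{-s}$. Unlimited measures therefore give the dimension-free rate $m^{-s}$, and exponentially many are needed to reach it. If a proportion of the measures as small as $m^{-\log m}$ may be arbitrary, the limit becomes $m^{-2s\alpha+o(1)}$ and the curse of dimensionality returns. Under an eigengap, the same rates hold for the principal subspace, and their squares hold for the PCA excess risk.

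## 1. Introduction

This paper concerns Principal Component Analysis (PCA) of many probability measures, each known through few samples. Let $\rho$ be the uniform measure on $\mathcal X=[0,1]^d$. The linearized optimal transport (LOT) embedding of a measure $\mu$ on $\mathcal X$ is $\Phi(\mu)=T_\mu-\mathrm{Id}\in\mathcal H=L^2(\rho;\mathbb R^d)$, where $T_\mu$ is the Brenier map from $\rho$ to $\mu$. For random $\mu$, PCA diagonalizes
$$\Sigma=\mathbb E[\Phi(\mu)\otimes\Phi(\mu)].$$
The data are $m$ independent points from each of $n$ independent copies of $\mu$.

Gachon et al. (2026) estimate each embedding and then form the empirical covariance. They bound its error by a multiple of $n^{-1/2}+r_m(\Phi)$, where $r_m(\Phi)$ is the error made on one embedding. For densities of smoothness $s-1$, their Table 1 gives
$$r_m(\Phi)\lesssim m^{-\alpha},\qquad \alpha=\frac{s}{2(s-1)+d}.$$
Their lower bound is $n^{-1/2}$, which leaves the sparse regime open. Since $m^{-\alpha}$ is optimal for a single map (Hütter & Rigollet, 2021), any improvement must come from combining measures. We ask how much this can achieve, even with an unlimited supply of measures.

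### 1.1. Contributions

(i) For $n\ge m^A$, where $A$ is a constant, we find the minimax rate up to constants (Theorem 3.1). It decreases to $m^{-s}$ in every dimension $d\geq3$.

(ii) We find the exponent of the limiting error when a negligible proportion of the measures is unconstrained (Theorem 3.2). It equals $2s\alpha$, which tends to zero as $d$ grows. Without any smoothness assumption, the limiting error is at least of order $m^{-2/d}/\log m$ (Corollary 3.3).

(iii) We transfer both theorems to the principal subspace and the excess risk (Corollary 3.4).

### 1.2. Related works

The closest work is Bourarach et al. (2026), which solves the one-dimensional problem. For smooth densities they obtain the rate $n^{-1/2}+m^{-s}+(m\log 2n)^{-s/2}$. Their estimator uses order statistics, which estimate polynomial projections of a quantile function without bias. This tool is specific to the line. As they do, we use a random sign to pass from means to covariances in the lower bound, and two half-samples to estimate a tensor square. Peng et al. (2026) showed non-identifiability at fixed $m$ on the line. For binomial mixtures, the transition at $m\asymp\log n$ is due to Tian et al. (2017) and Vinayak et al. (2019), whose lower bounds also match moments.

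Taylor expansion with sample splitting is an established way to reduce bias (Koltchinskii & Li, 2023). Our truncation of products of frequency bands is in the spirit of Robins et al. (2008). Manole et al. (2023) linearize the Monge–Ampère equation to study a single estimated map.

The growth bound in Lemma A.2 is a form of the known bound for polynomials on a simplex (Baran, 1992). The quadratic gap between bounded statistics and bounded polynomials is familiar from quantum query complexity (Bun et al., 2018; Belovs, 2019). Here it produces the factor $2$ in the exponent $2s\alpha$.

### 1.3. Notation

Fix $d\ge3$, a non-integer $s>1$ and $M>1$. Put
$$\beta=s-1,\qquad D=d+2\beta,\qquad\alpha=s/D<1/2.$$
The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, may depend on $d,s,M$ but never on $n$, $m$ or the proportion $\eta$ below. We write $\mathcal M$ for the weakly compact set of probability measures on $\mathcal X$, and identify a density with its measure.

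## 2. Background

### 2.1. Classes of random measures

Let $\mathbb T=\mathbb R^d/(2\mathbb Z)^d$, with its uniform probability measure. A density on $\mathcal X$ extends to a density on $\mathbb T$ by even reflection in each coordinate. Let $\mathcal G$ be the set of densities whose extension satisfies
$$\|g\|_{C^{\beta}(\mathbb T)}\le M,\qquad g\ge1/M.$$
For $s<2$ this is an ordinary Hölder class on the cube. For $s>2$ it also requires odd normal derivatives to vanish on the faces.

Let $\mathcal D_\eta$ be the class of random measures on $\mathcal X$ with $\mathbb P(\mu\notin\mathcal G)\le\eta$. Define
$$\mathcal R_{n,m}(\eta)=\inf_{\hat\Sigma}\sup_{\mu\in\mathcal D_\eta}\mathbb E\|\hat\Sigma-\Sigma\|_{\rm HS},\qquad \mathcal R_{\infty,m}(\eta)=\lim_{n\to\infty}\mathcal R_{n,m}(\eta).$$
Since $\|\Phi\|_{\mathcal H}\le\sqrt d$, the bound $n^{-1/2}+m^{-\alpha}$ of Gachon et al. applies whenever $\eta\le m^{-2\alpha}$.

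A *polynomial of degree at most $k$* is a map $F(\mu)=\mathbb E_\mu Z=\int Z\,d\mu^{\otimes k}$, where $Z$ is a bounded statistic of $k$ points. Degrees add under multiplication. Note that $\sup_\mu|F|$ can be much smaller than $\sup|Z|$.

### 2.2. The LOT embedding

We use the regularity theorem for periodic transport (Cordero-Erausquin, 1999), in the uniform form of Manole et al. (2024, Section 2.2). Each $g\in\mathcal G$ has a mean-zero potential $v_g$ on $\mathbb T$ with
$$\det(I+\nabla^2v_g)=g,\qquad I+\nabla^2v_g\succeq cI,\qquad\|v_g\|_{C^{s+1}}\le C.\tag{1}$$
Cofactor matrices of Hessians are divergence free. Hence, for real or complex $v,v'\in C^2$,
$$\det(I+\nabla^2v)-\det(I+\nabla^2v')=\operatorname{div}\big(\Gamma_{v,v'}\nabla(v-v')\big),\tag{2}$$
where $\Gamma_{v,v'}=\int_0^1\operatorname{cof}\big(I+t\nabla^2v+(1-t)\nabla^2v'\big)dt$.

Testing (2) against $v-v'$ shows that $v_g$ is the only mean-zero solution with $I+\nabla^2v\succ0$. It is therefore even in each coordinate, and $S_g=\mathrm{Id}+\nabla v_g$ maps $\mathcal X$ onto itself. Thus $\Phi(g)$ is the restriction to $\mathcal X$ of $\phi_g=S_g^{-1}-\mathrm{Id}$, and $\|\phi_g\|_{C^s}\le C$. A change of variables gives, for $\omega\in\mathbb Z^d$,
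$$\int_{\mathbb T}\phi_g(x)e^{-i\pi\omega\cdot x}dx=-\int_{\mathbb T}\nabla v_g(y)\,g(y)\,e^{-i\pi\omega\cdot\nabla v_g(y)}\,e^{-i\pi\omega\cdot y}dy.\tag{3}$$

## 3. Theoretical results

### 3.1. Covariance estimation in the sparse regime

**Theorem 3.1.** *There is $A=A(d,s,M)$ such that, for $m\ge2$, $n\ge m^A$ and $0\le\eta\le1/n$,*
$$\mathcal R_{n,m}(\eta)\asymp\big(m^{\alpha}\min\{m,\log n\}^{1-\alpha}\big)^{-s}.$$
*In particular, $\mathcal R_{\infty,m}(0)\asymp m^{-s}$. The lower bound holds for every $n\ge1$ if $\log n$ is replaced by $\log(2nm)$.*

*Sketch of proof.* The proof is in Appendices A–C. For the lower bound, each cell of a grid carries a fine oscillation, which the transport map shifts by a random number of half-periods. The parity of this number affects $\Sigma$ but is hard to detect.

For the upper bound, (3) reduces the problem to estimating $e^{i\xi\cdot\nabla v_g(y)}$. We expand this function around a pilot estimate and use about $p$ independent batches of points. For $|\xi|\lesssim p(m/p)^\alpha$, this gives a statistic bounded by $e^{Cp}$ whose bias is exponentially small in $p$. We then average over the measures, with $p\asymp\min\{m,\log n\}$. ∎

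The limit $m^{-s}$ relies on essentially every measure being regular. The next result shows what happens otherwise.

**Theorem 3.2.** *Let $m\ge2$, $0<\eta\le1$ and $\ell=\min\{m,\log(m/\eta)\}$. For every $\epsilon>0$,*
$$c\,\big(m^{2\alpha}\ell^{1-2\alpha}\big)^{-s}\ \le\ \mathcal R_{\infty,m}(\eta)\ \le\ C_\epsilon\big(m^{-2s\alpha+\epsilon}+\eta\,m^{C_\epsilon}\big).$$
*The lower bound is witnessed by two random measures whose $m$-point samples have exactly the same law. If $\log m\ll\log(1/\eta_m)\le m^{o(1)}$, then*
$$\mathcal R_{\infty,m}(\eta_m)=m^{-2s\alpha+o(1)}.$$

*Sketch of proof.* The proof is in Appendices A, B and D. With unlimited measures, the size of a statistic is irrelevant, but its expectation must remain controlled on the irregular measures. Under an imaginary perturbation of size $\tau$, the expectation of a statistic bounded by $1$ grows at most like $e^{Cm\tau^2}$. For a polynomial bounded by $1$ the corresponding bound is $e^{Cm\tau}$, so $m^2$ takes the place of $m$. For the upper bound, we use polynomials to clip the frequency bands of an arbitrary measure. ∎

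**Corollary 3.3.** *Over all random measures on $\mathcal X$, we have $\mathcal R_{\infty,m}(1)\gtrsim m^{-2/d}/\log m$.*

### 3.2. PCA excess risk

For an orthogonal projector $P$ of rank $q$, let $R(P)=\mathbb E\|\Phi(\mu)-P\Phi(\mu)\|_{\mathcal H}^2$, and let $P_{\le q}$ be a minimizer.

**Corollary 3.4.** *Fix $q\ge1$ and a sufficiently small $\nu>0$. Restrict $\mathcal D_\eta$ by the eigengap condition $\lambda_q(\Sigma)-\lambda_{q+1}(\Sigma)\ge\nu$. Then the bounds of Theorems 3.1 and 3.2 hold for the minimax value of $\mathbb E\|\hat P-P_{\le q}\|_{\rm HS}$. Their squares hold for the minimax excess risk $\mathbb E[R(\hat P)-R(P_{\le q})]$. Constants may depend on $q$ and $\nu$.*

The proof is in Appendix E.

### 3.3. Implications of the main theorems

The table lists the exponents $\vartheta$ for which the covariance error is $m^{-\vartheta+o(1)}$. The first row is an upper bound and the others are sharp.

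| Setting | Exponent | $d=7$, $s=3/2$ |
|---|---|---|
| Gachon et al., $n$ large | $\alpha$ | $3/16$ |
| $\eta=0$, $n$ a large power of $m$ | $s\alpha$ | $9/32$ |
| $\eta=m^{-\log m}$, $n=\infty$ | $2s\alpha$ | $9/16$ |
| $\eta=0$, $\log n\gtrsim m$ | $s$ | $3/2$ |

Formally setting $\alpha=1/2$ in Theorem 3.1 recovers the one-dimensional rate of Bourarach et al. It also makes the last two rows coincide, so their separation is a multivariate effect.

Gachon et al. recommend $m\gtrsim n^{1/(2\alpha)}$ to reach the parametric rate. By our lower bound, every method needs $m\ge n^{1/(2s\alpha)-o(1)}$. The exponent in their rule can thus be divided by at most $s$.

## 4. Conclusion

Combining measures lowers the sparse term $m^{-\alpha}$ by a power of $m$. It removes the curse of dimensionality only when the number of measures is enormous and irregular measures are essentially excluded. We have not optimized $A$, proved a matching upper bound in Corollary 3.3, or treated PCA without an eigengap. The estimators establish the statistical limits and are not designed to be computationally efficient.

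## References

- Baran, M. (1992). Plurisubharmonic extremal functions and complex foliations for the complement of convex sets in $\mathbb R^n$. *Michigan Math. J.* 39.
- Belovs, A. (2019). Quantum algorithms for classical probability distributions. *ESA*.
- Bourarach, N., Heck, G., Patilea, V. (2026). Minimax rates for Wasserstein barycenters and quantile covariance kernels: three sampling regimes. arXiv:2612.35086.
- Bun, M., Kothari, R., Thaler, J. (2018). The polynomial method strikes back. *STOC*.
- Cordero-Erausquin, D. (1999). Sur le transport de mesures périodiques. *C. R. Acad. Sci. Paris* 329.
- Gachon, E., Bigot, J., Cazelles, E. (2026). PCA of probability measures: sparse and dense sampling regimes. arXiv:2602.02190.
- Gilbarg, D., Trudinger, N. (2001). *Elliptic Partial Differential Equations of Second Order*. Springer.
- Hütter, J.-C., Rigollet, P. (2021). Minimax estimation of smooth optimal transport maps. *Ann. Statist.* 49.
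- Koltchinskii, V., Li, M. (2023). Functional estimation in high-dimensional and infinite-dimensional models. arXiv:2310.16129.
- Manole, T., Balakrishnan, S., Niles-Weed, J., Wasserman, L. (2023). Central limit theorems for smooth optimal transport maps. arXiv:2312.12407.
- Manole, T., Balakrishnan, S., Niles-Weed, J., Wasserman, L. (2024). Plugin estimation of smooth optimal transport maps. *Ann. Statist.* 52; arXiv:2107.12364.
- Peng, J., Stijven, F., Wang, L., Gilbert, P. (2026). Estimating the Wasserstein barycenter of one-dimensional distributions under sparse sampling. arXiv:2606.10096.
- Reiss, M., Wahl, M. (2020). Nonasymptotic upper bounds for the reconstruction error of PCA. *Ann. Statist.* 48.
- Robins, J., Li, L., Tchetgen, E., van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2.
- Tian, K., Kong, W., Valiant, G. (2017). Learning populations of parameters. arXiv:1709.02707.
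- Vinayak, R. K., Kong, W., Valiant, G., Kakade, S. (2019). Maximum likelihood estimation for learning populations of parameters. arXiv:1902.04553.

## A. Proof of the lower bounds

### A.1. Probability model

Let $N\ge1$ and $L\ge2$ be integers, and let $\kappa>0$ be a small constant. Divide $[0,1/2]^d$ into $N^d$ cubes of side $b=1/(2N)$, and put $h=\kappa b^s/L$. Fix $\chi_0\in C_c^\infty((-1/2,1/2)^d)$ equal to $1$ on $[-1/4,1/4]^d$.

For $\mathbf t=(t_k)_{k\le N^d}$, let $v_{\mathbf t}$ vanish outside the cells. In cell $k$, with coordinates $z$ centered in that cell, set
$$v_{\mathbf t}(z)=\chi_0(z/b)\Big(\frac{t_khz_1}{2}-\frac{\kappa h^{s+1}}{2\pi}\cos\frac{2\pi z_1}{h}\Big).$$
For complex $|t_k|\le4L$, the derivatives of order $j$ of the two summands are $O(\kappa b^{s+1-j})$ and $O(\kappa h^{s+1-j})$. With interpolation for the Hölder norm, this gives
$$\|v_{\mathbf t}\|_{C^{s+1}}\lesssim\kappa,\qquad\|\nabla^2v_{\mathbf t}\|_\infty\lesssim\kappa b^\beta,\qquad\|\nabla v_{\mathbf t}\|_\infty\lesssim\kappa b^s.\tag{4}$$
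The function $g_{\mathbf t}=\det(I+\nabla^2v_{\mathbf t})$ has degree at most $d$ in each $t_k$, and has integral $1$ by (2). For real $\mathbf t$, its embedding is $\phi_{\mathbf t}=(\mathrm{Id}+\nabla v_{\mathbf t})^{-1}-\mathrm{Id}$, which is supported in $[0,1/2]^d$.

Let $f_1,\dots,f_q$ be the gradients of translates of a fixed, small, nonzero smooth bump, with disjoint supports in $(1/2,1)^d$. For the covariance bounds, $q=1$ suffices. For $\zeta=\pm1$, the measure
$$\mu_{j,\zeta,\mathbf t}=(\mathrm{Id}+\zeta f_j+\phi_{\mathbf t})_\#\rho$$
has embedding $\zeta f_j+\phi_{\mathbf t}$, since the map is a gradient with positive definite Jacobian. Its density equals $g_{\mathbf t}$ on $[0,1/2]^d$, does not depend on $\mathbf t$ elsewhere, and equals $1$ near $\partial\mathcal X$. By (4), it belongs to $\mathcal G$ when the bump and $\kappa$ are small.

Let $\pi_+$ and $\pi_-$ be the Binomial$(L,1/2)$ law conditioned to be even and odd. They agree on polynomials of degree less than $L$, because their difference is a multiple of an $L$-th finite difference. Under the hypothesis $\Pi_\pm$, draw $j$ and $\zeta$ uniformly and independently, then draw the $t_k$ independently from $\pi_{\pm\zeta}$.

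### A.2. Separation of the hypotheses

Put $\bar f=q^{-1}\sum_jf_j$ and $\psi=\frac12(\mathbb E_{\pi_+}\phi_{\mathbf t}-\mathbb E_{\pi_-}\phi_{\mathbf t})$. The two operators are
$$\Sigma_\pm=\frac1q\sum_jf_j\otimes f_j+\frac12(\mathbb E_{\pi_+}+\mathbb E_{\pi_-})[\phi_{\mathbf t}\otimes\phi_{\mathbf t}]\pm(\bar f\otimes\psi+\psi\otimes\bar f).\tag{5}$$

**Lemma A.1.** $\|\Sigma_+-\Sigma_-\|_{\rm HS}\gtrsim h^s\asymp(LN^s)^{-s}$.

*Proof.* Write the inverse of $z\mapsto z+\kappa h^s\sin(2\pi z/h)$ as $x\mapsto x+a(x)$. Then $a$ is $h$-periodic and $a(x)=-\kappa h^s\sin(2\pi(x+a(x))/h)$. Hence
$$|a(x)+\kappa h^s\sin(2\pi x/h)|\le2\pi\kappa^2h^s.$$
In cell $k$, take $|x|_\infty\le b/8$. By (4), the preimage of $x$ lies where the cutoff equals $1$. The first coordinate of $\phi_{\mathbf t}(x)$ is therefore $-t_kh/2+a(x_1-t_kh/2)$. Since $\pi_\pm$ have the same mean, the first coordinate of $\psi(x)$ is
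$$\tfrac12\big(a(x_1)-a(x_1-h/2)\big)=-\kappa h^s\sin(2\pi x_1/h)+O(\kappa^2h^s).$$
These inner cubes have side $b/4\ge h$ and total volume $8^{-d}$. Thus $\|\psi\|_{\mathcal H}\gtrsim h^s$ for small fixed $\kappa$. The claim follows from (5) and $\psi\perp\bar f$. ∎

### A.3. Indistinguishability

**Lemma A.2.** *Let $F(\mu)=\mathbb E_\mu Z$, where $Z$ is a bounded statistic of $m$ points. Then*
$$|\mathbb E_{\Pi_+}F-\mathbb E_{\Pi_-}F|\le3N^de^{-L}$$
*in each of the following cases:*

*(a) $\sup|Z|\le1$ and $N^D\ge8m/L$;*

*(b) $\sup_{\mathcal M}|F|\le1$ and $N^{D/2}\ge8m/L$.*

*If $L>dm$, the difference is zero for every such $F$.*

*Proof.* Condition on $j$ and $\zeta$, and change the law of one $t_k$ at a time. With the other parameters fixed, write $G_t$ for the density and $\varphi(t)=\int Z\,G_t^{\otimes m}$. This is a polynomial in $t$ of degree at most $dm$, which proves the last assertion.

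For complex $|t|\le4L$, write $\sqrt{G_t}=u+iw$, using the principal root. By (4), $w$ is supported in one cell and is $O(\kappa b^\beta)$, so $\|w\|_2\le N^{-D/2}$. Since $\int G_t=1$,
$$\|u\|_2^2-\|w\|_2^2=1,\qquad\langle u,w\rangle=0.$$

In case (a), $|\varphi(t)|\le\|G_t\|_1^m=(1+2\|w\|_2^2)^m\le e^{L/4}$.

In case (b), write $\|w\|_2=\sinh\tau$, so that $\|u\|_2=\cosh\tau$. If $\tau=0$, then $G_t$ is a probability density and $|\varphi(t)|\le1$. Otherwise, for every real $x$,
$$H_x=\Big(\frac{\cos x}{\cosh\tau}\,u+\frac{\sin x}{\sinh\tau}\,w\Big)^2$$
is a probability density. Thus $x\mapsto F(H_x)$ is a trigonometric polynomial of degree at most $2m$, bounded by $1$ on the real line. Since $H_{i\tau}=G_t$, the maximum principle gives
$$|\varphi(t)|\le e^{2m\tau}\le e^{2m\|w\|_2}\le e^{L/4}.$$

In both cases, Cauchy's estimates show that on $[0,L]$, $\varphi$ is within $\frac434^{-L}e^{L/4}\le\frac43e^{-L}$ of its Taylor polynomial of degree $L-1$. Hence $|\mathbb E_{\pi_+}\varphi-\mathbb E_{\pi_-}\varphi|\le3e^{-L}$. Summing over the cells finishes the proof. ∎

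### A.4. Conclusion of the proofs

**Theorem 3.1.** Take
$$L=\min\{dm+1,\lceil C\log(2nm)\rceil\},\qquad N=\lceil(8m/L)^{1/D}\rceil.$$
Then $N^d\lesssim m$. By Lemma A.2(a), the total variation distance between the laws of the full data is either zero or at most $3nN^de^{-L}$. This is at most $1/2$ for large $C$. Le Cam's two-point inequality and Lemma A.1 give a risk of order at least $(LN^s)^{-s}\asymp(m^\alpha L^{1-\alpha})^{-s}$.

**Theorem 3.2.** Take
$$L=\min\{dm+1,\lceil C\log(m/\eta)\rceil\},\qquad N=\lceil(8m/L)^{2/D}\rceil.$$
Then $N^d\lesssim m^2$ and $1/h\asymp m^{2\alpha}L^{1-2\alpha}\lesssim m$.

Consider the subspace of $C(\mathcal M)$ formed by the polynomials $\mathbb E_\mu Z$, with $Z$ a continuous function of $m$ points. By Lemma A.2(b), the functional $\Pi_+-\Pi_-$ has norm at most $\varepsilon$ on this subspace, where $\varepsilon=0$ if $L>dm$ and $\varepsilon=3N^de^{-L}$ otherwise. For any fixed $c'>0$, a large $C$ ensures $\varepsilon\le\min\{\eta,c'h^s\}$.

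By the Hahn–Banach and Riesz theorems, this functional is represented by a signed measure $\Lambda$ on $\mathcal M$ with $\|\Lambda\|\le\varepsilon$. Testing against constants shows that the positive and negative parts $\Lambda_\pm$ have equal mass. Set
$$\widetilde\Pi_\pm=\frac{\Pi_\pm+\Lambda_\mp}{1+\|\Lambda\|/2}.$$
These laws belong to $\mathcal D_\eta$ and give the same distribution to an $m$-point sample. Their operators are within $O(\varepsilon)$ of $\Sigma_\pm$, so they remain $ch^s$ apart when $c'$ is small. This proves the lower bound for every $n$.

**Corollary 3.3.** Apart from membership in $\mathcal G$, nothing above uses $s>1$. Apply the last argument with $s=1$, $D=d$ and $\eta=1$. ∎

## B. Technical lemmas for the upper bounds

Giving independent random signs to the coordinates turns a sample from $g$ into a sample from its extension. We therefore work on $\mathbb T$. Averaging over the signs removes this randomization and preserves all the bounds below.

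Fix $0<\gamma\le\min\{\beta,1\}/4$, on which constants may depend. For mean-zero $f$, put $\|f\|_-=\|\nabla\Delta^{-1}f\|_{C^\gamma}$.

### B.1. Frequency bands and a pilot estimator

Let $\chi$ be a smooth radial cutoff, equal to $1$ for $|x|\le1$ and to $0$ for $|x|\ge2$. For $\lambda\in\{1,2,4,\dots\}$, let $Q_\lambda$ be the Fourier multiplier $\chi(\omega/\lambda)-\chi(2\omega/\lambda)$. Its kernel satisfies $\|K_\lambda\|_1\lesssim1$ and $\|K_\lambda\|_\infty\lesssim\lambda^d$. For $g\in\mathcal G$, we have $\|Q_\lambda g\|_\infty\lesssim\lambda^{-\beta}$.

Say that $f$ *has frequency $\lambda$* if its spectrum lies in $\{\lambda/4\le|\omega|\le4\lambda\}$. Such functions satisfy the standard inequalities
$$\|f\|_{C^\gamma}\lesssim\lambda^\gamma\|f\|_\infty,\qquad\|f\|_-\lesssim\lambda^{\gamma-1}\|f\|_\infty,\qquad\|f\|_\infty\lesssim\lambda^{d/2}\|f\|_2.\tag{6}$$

Let $\hat\mu$ be the empirical measure of $k$ points from $g\in\mathcal G$. The supremum of a function of frequency $\lambda$ is controlled by its values on a grid of $O(\lambda^d)$ points. Bernstein's inequality therefore gives, for $t\ge\log(2\lambda)$ and with probability at least $1-e^{-t}$,
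$$\|Q_\lambda(\hat\mu-g)\|_\infty\lesssim\sqrt{\lambda^dt/k}+\lambda^dt/k.\tag{7}$$

**Lemma B.1.** *Let $N$ be dyadic and $t\ge\log(2N)$. There is an estimator $g_0$, using $O(tN^D)$ points and taking finitely many values in $\mathcal G$, such that for every $g\in\mathcal G$, with probability at least $1-e^{-t}$,*
$$\|Q_\lambda(g-g_0)\|_\infty\le N^{-\beta}(\lambda/N)^{d/2}\quad\text{for all }\lambda\le N.\tag{8}$$

*Proof.* Use the seminorm $\max_{\lambda\le N}N^\beta(N/\lambda)^{d/2}\|Q_\lambda\cdot\|_\infty$. Apply (7) at level $2t$, with $k$ a large multiple of $tN^D$. A union bound puts $\hat\mu$ within $1/3$ of $g$ with the required probability. Take the point nearest to $\hat\mu$ in a finite $1/3$-net of $\mathcal G$. ∎

### B.2. Analytic dependence of the potential

**Lemma B.2.** *There is $c_0>0$ with the following property. For every $g_0\in\mathcal G$ and $y\in\mathbb T$, there is a holomorphic $\mathbb C^d$-valued map $\theta$ on the ball $\|\delta\|_{C^\gamma}<c_0$ of complex mean-zero functions. It is real on real functions and satisfies:*

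*(a) $\theta(g-g_0)=\nabla v_g(y)-\nabla v_{g_0}(y)$ whenever $g\in\mathcal G$ and $g-g_0$ is in the ball;*

*(b) $|\theta(\delta)-\theta(\delta')|\lesssim\|\delta-\delta'\|_-$;*

*(c) if $f$ has frequency $\lambda$, the derivative $\theta_1$ at zero obeys*
$$|\theta_1[f]|\lesssim\min\{\lambda^{-1}\|f\|_\infty,\ \lambda^{d/2-1}\|f\|_2\}.$$

*Proof.* Let $\Gamma=\operatorname{cof}(I+\nabla^2v_{g_0})$ and $\mathcal Lw=\operatorname{div}(\Gamma\nabla w)=\Gamma:\nabla^2w$. By (1), $\Gamma$ is uniformly elliptic and bounded in $C^\gamma$. We use the Schauder and energy estimates (Gilbarg & Trudinger, 2001, Chapters 6 and 8) in the following form. On mean-zero functions, $\mathcal L:C^{2+\gamma}\to C^\gamma$ has a uniformly bounded inverse. Moreover, if $\mathcal Lw=\operatorname{div}G$ on $\mathbb T$, then
$$\|\nabla w\|_{C^\gamma}\lesssim\|G\|_{C^\gamma},\tag{9}$$
$$|\nabla w(y)|\lesssim r^{-d/2}\|G\|_2+\|G\|_{L^\infty(\mathbb B_r)}+r^\gamma[G]_{C^\gamma(\mathbb B_r)},\tag{10}$$
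where $\mathbb B_r$ is the ball of radius $r\le1$ around $y$. Estimate (10) combines the rescaled interior gradient estimate with $\|\nabla w\|_2\lesssim\|G\|_2$.

The map $w\mapsto\det(I+\nabla^2v_{g_0}+\nabla^2w)-g_0$ is polynomial with uniformly bounded coefficients. It has mean-zero values by (2), and its derivative at zero is $\mathcal L$. The inverse function theorem gives a holomorphic inverse $w(\delta)$ on a ball of uniform radius, with $\|w(\delta)\|_{C^{2+\gamma}}\lesssim\|\delta\|_{C^\gamma}$. Set $\theta(\delta)=\nabla w(\delta)(y)$. Uniqueness in (1) proves (a).

For (b), let $v=v_{g_0}+w(\delta)$ and $v'=v_{g_0}+w(\delta')$. By (2),
$$\mathcal L(v-v')=\operatorname{div}\big(\nabla\Delta^{-1}(\delta-\delta')+(\Gamma-\Gamma_{v,v'})\nabla(v-v')\big).$$
Since $\|\Gamma-\Gamma_{v,v'}\|_{C^\gamma}\lesssim c_0$, we may apply (9) and absorb the second term.

For (c), note that $\theta_1[f]=\nabla w(y)$ with $\mathcal Lw=f$. The second bound follows from (6) and (10), with $G=\nabla\Delta^{-1}f$ and $r=1/\lambda$.

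For the first bound, normalize $\|f\|_\infty=\lambda$ and solve the constant-coefficient equation $\Gamma(y):\nabla^2w^\circ=f$. The multiplier taking $f$ to $\nabla w^\circ$ is smooth and homogeneous of degree $-1$. Hence $\|\nabla w^\circ\|_\infty\lesssim1$ and $[\nabla w^\circ]_{C^\gamma}\lesssim\lambda^\gamma$. Now $\mathcal L(w-w^\circ)=\operatorname{div}G$, where
$$G=(\Gamma(y)-\Gamma)\nabla w^\circ,\qquad|G(x)|\lesssim\operatorname{dist}(x,y)^\gamma,\qquad[G]_{C^\gamma}\lesssim\lambda^\gamma.$$
Use a dyadic partition of unity to write $G=G_*+\sum_rG_r$, with $1/\lambda\le r\le1$. Here $G_*$ is supported within distance $2/\lambda$ of $y$, and $G_r$ at distances between $r$ and $Cr$. By (10) with radius $1/\lambda$, the piece $G_*$ contributes $O(1)$ to $\nabla(w-w^\circ)(y)$. By (10) with radius $r$, the piece $G_r$ contributes $O(r^\gamma)$. The sum is $O(1)$. ∎

### B.3. From exponentials to the covariance

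All families of statistics below are jointly measurable in $y$ and the sample, and bounded uniformly in $y$.

**Lemma B.3.** *Let $\Omega\ge2$, $V\ge1$ and $B=2s+d$. Suppose that for all $y$ and $|\xi|\le\pi\Omega$, a statistic $Z_{y,\xi}$ of $k$ points estimates $e^{i\xi\cdot\nabla v_g(y)}$ with bias $O(\Omega^{-B})$ on $\mathcal G$. Then there is a bounded statistic $Y$ of $4k+2$ points, with values in the self-adjoint finite-rank operators, such that*
$$\sup_{g\in\mathcal G}\|\mathbb E_gY-\Phi(g)\otimes\Phi(g)\|_{\rm HS}\lesssim\Omega^{-s}.$$
*If $|Z_{y,\xi}|\le V$, then $\|Y\|_{\rm HS}\le(\Omega V)^C$. If $|\mathbb E_\mu Z_{y,\xi}|\le V$ for every $\mu$, then $\|\mathbb E_\mu Y\|_{\rm HS}\le(\Omega V)^C$ for every $\mu$.*

*Proof.* Put $\tau=\Omega^{-s-d/2}$, so that $\Omega^{-B}=\tau^2$. Using independent points, estimate the three unknown factors in the $j$-th coordinate of (3) by
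$$\tau^{-1}\operatorname{Im}Z_{y,\tau e_j},\qquad1+\sum_{\lambda\le\tau^{-1/\beta}}K_\lambda(y-X),\qquad Z_{y,-\pi\omega},$$
where $X$ is a single observation. Each has bias $O(\tau)$ and a bounded target. Multiplying and integrating in $y$ estimates the Fourier coefficient with bias $O(\tau)$.

Sum the Fourier series over $|\omega|\le\Omega$, take the real part, and restrict to $\mathcal X$. Since $\|\phi_g\|_{C^s}\le C$, this estimates $\Phi(g)$ with bias $O(\Omega^{d/2}\tau+\Omega^{-s})=O(\Omega^{-s})$ in $\mathcal H$. Let $Y$ be the symmetrized tensor product of two independent copies. Both size bounds follow from the formulas and independence. ∎

## C. Proof of the upper bound in Theorem 3.1

From now on, $B=2s+d$.

**Proposition C.1.** *Let $N\ge1$, $p\ge\log(2N)$, $y\in\mathbb T$ and $|\xi|\le pN^s$. There is a statistic $Z$ of $O(pN^D)$ points such that*
$$|Z|\le e^{Cp},\qquad\sup_{g\in\mathcal G}|\mathbb E_gZ-e^{i\xi\cdot\nabla v_g(y)}|\le3e^{-Bp}.$$

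*Proof.* Enlarging $N$ and $p$ by bounded factors, we may assume that $N$ is dyadic and larger than a suitable constant. In Steps 1–3, fix $g_0\in\mathcal G$, assume (8), and put $\delta=g-g_0$.

**Step 1: expansion of the exponent.** Let $\|f\|_*=\|f\|_{C^\gamma}+N\|f\|_-$. By Lemma B.2(b), $|\theta|\lesssim1/N$ on the ball $\|f\|_*<c_0$. Cauchy's estimates and polarization show that the symmetric Taylor coefficients of $\theta$ satisfy
$$|\theta_k[f_1,\dots,f_k]|\le N^{-1}C^k\prod_l\|f_l\|_*.\tag{11}$$
Set $U_0=\sum_{\lambda\le N}Q_\lambda$ and $U_j=Q_{2^jN}$ for $j\ge1$. From (6), (8), the smoothness of $\delta$ and Lemma B.2(c),
$$\|U_j\delta\|_*\lesssim(2^jN)^{-\beta/2},\qquad|\theta_1[U_j\delta]|\lesssim(2^jN)^{-s}.\tag{12}$$
For $j=0$, we used $\sum_{\lambda\le N}(\lambda/N)^{d/2-1}\lesssim1$, which holds because $d\ge3$.

For a word $J=(j_1,\dots,j_k)$ of nonnegative integers, with $k\ge1$, define
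$$|J|=k+j_1+\dots+j_k,\qquad x_J=\xi\cdot\theta_k[U_{j_1}\delta,\dots,U_{j_k}\delta].$$
Let $\sigma=(\beta\log2)/4$. For large $N$, (11) and (12) give $\sum_Jx_J=\xi\cdot\theta(\delta)$ and
$$\sum_Je^{\sigma|J|}|x_J|\le Cp+pN^\beta\sum_{k\ge2}(CN^{-\beta/2})^k\le C_1p.\tag{13}$$

**Step 2: estimation of one term.** Define $\hat x_J$ by replacing the $l$-th occurrence of $\delta$ with $\hat\mu_l-g_0$. The $\hat\mu_l$ are empirical measures of independent batches of $\lceil N^D\rceil$ points. Then $\mathbb E\hat x_J=x_J$. We claim that
$$(\mathbb E|\hat x_J|^2)^{1/2}\le pC_2^{|J|}.\tag{14}$$

For $k=1$, Lemma B.2(c) shows that $\theta_1\circ Q_\lambda$ is integration against a function of $L^2$ norm $O(\lambda^{d/2-1})$. Its empirical version therefore has standard deviation
$$O(\lambda^{d/2-1}N^{-D/2})=O\big(N^{-s}(\lambda/N)^{d/2-1}\big).$$
Summing over the bands in $U_j$ and using (12) gives (14).

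For $k\ge2$, integrate (7) and use (6), (12) and $\log(2\lambda)\lesssim\lambda^\gamma$. This yields
$$\big(\mathbb E\|U_j(\hat\mu_l-g_0)\|_*^2\big)^{1/2}\le C^{j+1}N^{-\beta/2}.$$
By (11) and independence, the left side of (14) is at most $pN^\beta C^{|J|}N^{-k\beta/2}\le pC^{|J|}$.

**Step 3: exponentiation.** Let $W=\lceil(C_1+B)p/\sigma\rceil$ and reserve $W$ batches. Put
$$Z'=e^{i\xi\cdot\nabla v_{g_0}(y)}\sum_{l\ge0}\frac{i^l}{l!}\sum_{|J_1|+\dots+|J_l|\le W}\hat x_{J_1}\cdots\hat x_{J_l}.$$
Each product needs at most $W$ batches, and we use distinct batches within it. By (13), the omitted terms give a bias of at most $e^{-\sigma W}e^{C_1p}\le e^{-Bp}$. There are $2^{w-1}$ words with $|J|=w$, so $\sum_J4^{-|J|}=1/2$. Taking $C_2\ge1$, (14) and the triangle inequality give
$$(\mathbb E|Z'|^2)^{1/2}\le(4C_2)^We^{p/2}\le e^{C_3p}.$$

**Step 4: the pilot.** Set $C_4=2C_3+B$ and $Z=Z'\mathbf 1\{|Z'|\le e^{C_4p}\}$. Under (8), this truncation adds a bias of at most $e^{-Bp}$. Obtain $g_0$ from separate points by Lemma B.1, with $t=(C_4+B)p+\log2$. The failure of (8) then adds at most $e^{-Bp}$ to the bias. In total, $O(pN^D)$ points are used. ∎

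**Conclusion.** Let
$$p_*=\min\{m,\log n\},\qquad p=cp_*,\qquad N=(m/p_*)^{1/D},\qquad\Omega=pN^s/\pi\le m.$$
Choose $c$ small, and then $A\ge\max\{2/c,4s\}$. For large $m$ we have $p\ge\log(2m)$, so Proposition C.1 and Lemma B.3 apply. They give a statistic $Y$ of at most $m$ points, with bias $O(\Omega^{-s})$ on $\mathcal G$ and $\|Y\|_{\rm HS}\le e^{Cp}\le n^{1/4}$.

Let $\hat\Sigma$ be the average of $Y$ over the $n$ measures. Then
$$(\mathbb E\|\hat\Sigma-\Sigma\|_{\rm HS}^2)^{1/2}\lesssim\Omega^{-s}+\eta n^{1/4}+n^{-1/4}\lesssim\Omega^{-s}\asymp(m^\alpha p_*^{1-\alpha})^{-s}.$$
For bounded $m$, take $\hat\Sigma=0$. ∎

## D. Proof of the upper bound in Theorem 3.2

**Proposition D.1.** *Let $N$ be large and dyadic, $y\in\mathbb T$ and $|\xi|\le N^{s-2\gamma}$. There is a polynomial $F$ of degree $O(N^{D/2+4\gamma})$ such that*
$$\sup_\mu|F(\mu)|\le N^C,\qquad\sup_{g\in\mathcal G}|F(g)-e^{i\xi\cdot\nabla v_g(y)}|\lesssim N^{-B}.$$

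*Proof.* Call an error *negligible* if it is $O(N^{-j})$ for every fixed $j$. By Jackson's theorem, a fixed function with bounded derivatives of all orders has a polynomial approximation on $[-r,r]$, $r\ge1$, of degree $O(rN^\gamma)$ and with negligible error.

Fix a smooth compactly supported function $\operatorname{cl}$ with $\operatorname{cl}(t)=t$ on $[-1,1]$. To approximate $\operatorname{cl}$ on $[0,r]$, degree $O(\sqrt rN^\gamma)$ suffices. To see this, approximate $\operatorname{cl}(t^2)$ on $[-\sqrt r,\sqrt r]$ and take the even part.

Fix $g_0\in\mathcal G$ and a large dyadic constant $N_*$. Call $g\in\mathcal G$ *close to $g_0$* if (8) holds with $N_*$ in place of $N$. In that case, for all $\lambda$,
$$\|Q_\lambda(g-g_0)\|_\infty\le a_\lambda:=C\max\{\lambda,N_*\}^{-\beta}.$$

**Step 1: clipping the bands $\lambda\le N$.** Split $K_\lambda$ into its positive and negative parts, and write $Q_\lambda\mu(x)=I_+-I_-$ accordingly. The $I_\pm$ are linear in $\mu$. They lie in $[0,C\lambda^d]$ for every $\mu$, and in a fixed interval $[0,C']$ on $\mathcal G$. The quantity
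$$a_\lambda\operatorname{cl}\Big(\frac{C'\operatorname{cl}(I_+/C')-C'\operatorname{cl}(I_-/C')-Q_\lambda g_0(x)}{a_\lambda}\Big)$$
is always $O(a_\lambda)$, and equals $Q_\lambda(g-g_0)(x)$ when $g$ is close to $g_0$.

Approximate the inner copies of $\operatorname{cl}$ with degree $O(\lambda^{d/2}N^\gamma)$, and the outer one with degree $O(\lambda^\beta N^\gamma)$. Then apply $Q_{\lambda/2}+Q_\lambda+Q_{2\lambda}$ in the variable $x$, with $Q_{1/2}=0$. This operator fixes the range of $Q_\lambda$. We obtain a real polynomial map $f_\lambda(\mu)$ such that:

- it has frequency $\lambda$ and degree $O(\lambda^{D/2}N^{2\gamma})$;
- $\|f_\lambda(\mu)\|_\infty\le Ca_\lambda$ for every $\mu$, with $C$ independent of $N_*$;
- $f_\lambda(g)-Q_\lambda(g-g_0)$ is negligible when $g$ is close to $g_0$.

Put $u_\lambda=\sum_{\lambda'\le\lambda}f_{\lambda'}$ and $u_{1/2}=0$. Since $\sum_\lambda\lambda^\gamma a_\lambda\lesssim N_*^{\gamma-\beta}$, a large $N_*$ ensures $\|u_\lambda(\mu)\|_{C^\gamma}\le c_0/4$ for every $\mu$. The same bound holds for $g-g_0$ when $g$ is close to $g_0$.

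**Step 2: exponentiating these bands.** Let $\Theta$ be the Taylor polynomial of $\theta$ of degree $K=\lceil\log^2N\rceil$. Its error on the ball of radius $c_0/2$ is negligible. By Lemma B.2(b) and (6), the real polynomial
$$t_\lambda=\xi\cdot\big(\Theta(u_\lambda)-\Theta(u_{\lambda/2})\big)$$
satisfies $|t_\lambda|\lesssim1+N^{s-2\gamma}\lambda^{\gamma-s}\lesssim(N/\lambda)^s$ for every $\mu$. Hence $e^{it_\lambda}$ has a polynomial approximation with negligible error and degree
$$O\big((N/\lambda)^sN^\gamma\cdot K\lambda^{D/2}N^{2\gamma}\big)=O(KN^{D/2+3\gamma}),$$
where we used $s\le D/2$. Let $F_1$ be the product of these approximations over $\lambda\le N$. It has degree $O(N^{D/2+4\gamma})$ and differs negligibly from $e^{i\xi\cdot\Theta(u_N)}$, for every $\mu$.

**Step 3: the bands above $N$.** Put $f=\sum_{N<\lambda\le N^{B+s}}Q_\lambda(\mu-g_0)$ and
$$E(z)=\exp\big(i\xi\cdot[\Theta(u_N+zf)-\Theta(u_N)]\big),\qquad z\in\mathbb C.$$
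Let $F_2$ be the sum of the Taylor coefficients of $E$ at zero up to order $\lceil B/\gamma\rceil$. Since the exponent vanishes at $z=0$, $F_2$ is a polynomial in $\mu$ of degree $O(KN^{D/2+2\gamma})$.

On $\mathcal G$, we have $\|f\|_{C^\gamma}\lesssim N^{\gamma-\beta}$ and $\|f\|_-\lesssim N^{\gamma-s}$. Lemma B.2(b) then gives $|E(z)|\le C$ for $|z|\le N^\gamma$, so $|F_2-E(1)|\lesssim N^{-B}$. For arbitrary $\mu$, both norms of $f$ are at most a fixed power of $N$. Thus $|E|\le C$ on a disc of radius $N^{-C}$, and Cauchy's estimates bound $|F_2|$ by a fixed power of $N$.

Set $F_{g_0}=e^{i\xi\cdot\nabla v_{g_0}(y)}F_1F_2$. Then $|F_{g_0}|\le N^{C_5}$ everywhere. When $g$ is close to $g_0$, we have $\|u_N+f-(g-g_0)\|_-\lesssim N^{-B-s}$. By Lemma B.2(a) and (b), $F_{g_0}(g)$ is then within $O(N^{-B})$ of $e^{i\xi\cdot\nabla v_g(y)}$.

**Step 4: gluing.** Apply Lemma B.1 at resolution $N_*$, with $t=(C_5+B)\log N$. Let $\varpi_{g_0}(\mu)$ be the probability that it returns $g_0$ on a sample from $\mu$. These finitely many polynomials have degree $O(\log N)$, are nonnegative, and sum to one. For $g\in\mathcal G$, the values $g_0$ to which $g$ is not close have total weight at most $N^{-C_5-B}$. Hence $F=\sum_{g_0}\varpi_{g_0}F_{g_0}$ has the required properties. ∎

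**Conclusion.** Bounded $m$ is again trivial. Otherwise, take a dyadic $N$ of order $m^{1/(D/2+4\gamma)}$, with a small enough constant, and put $\Omega=N^{s-2\gamma}/\pi$. Proposition D.1 and Lemma B.3 give a bounded statistic $Y$ of at most $m$ points, with $\sup_\mu\|\mathbb E_\mu Y\|_{\rm HS}\le m^C$. Its average satisfies
$$(\mathbb E\|\hat\Sigma-\Sigma\|_{\rm HS}^2)^{1/2}\lesssim\Omega^{-s}+\eta m^C+n^{-1/2}\sup\|Y\|_{\rm HS}.$$
Let $n\to\infty$. The first term has exponent $s(s-2\gamma)/(D/2+4\gamma)$ in $1/m$, which exceeds $2s\alpha-\epsilon$ for small $\gamma$. ∎

## E. Proof of Corollary 3.4

Every orthogonal projector $P$ of rank $q$ satisfies (Reiss & Wahl, 2020)
$$R(P)-R(P_{\le q})=\langle\Sigma,P_{\le q}-P\rangle_{\rm HS}\ge\frac\nu2\|P-P_{\le q}\|_{\rm HS}^2.\tag{15}$$

**Upper bounds.** Let $\hat P$ maximize $\langle\hat\Sigma,P\rangle_{\rm HS}$. Its excess risk is at most $\|\hat\Sigma-\Sigma\|_{\rm HS}\|\hat P-P_{\le q}\|_{\rm HS}$. Together with (15), this gives
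$$\|\hat P-P_{\le q}\|_{\rm HS}\le\frac2\nu\|\hat\Sigma-\Sigma\|_{\rm HS},\qquad R(\hat P)-R(P_{\le q})\le\frac2\nu\|\hat\Sigma-\Sigma\|_{\rm HS}^2.\tag{16}$$
Now apply the mean-square bounds of Appendices C and D.

**Lower bounds.** Let $V=\operatorname{span}(f_1,\dots,f_q)$ and $a=\|f_1\|_{\mathcal H}^2/q$. By (4) and (5), $\Sigma_\pm$ is within $O(\kappa)$ of $aP_V$. For small $\kappa$, its eigengap is at least $a/2$, and its principal projector $P_\pm$ is within $1/4$ of $P_V$.

Write $\Sigma_+$ and $P_+$ in blocks along $V\oplus V^\perp$. Since they commute,
$$P_{11}\Sigma_{12}-\Sigma_{12}P_{22}=\Sigma_{11}P_{12}-P_{12}\Sigma_{22}.$$
The left side has norm at least $\frac12\|\Sigma_{12}\|_{\rm HS}\gtrsim h^s$, and the right side has norm at most $C\|P_{12}\|_{\rm HS}$. By (5), $\Sigma_-$ is the conjugate of $\Sigma_+$ by the reflection $2P_V-I$. Hence $P_-$ is obtained from $P_+$ by reversing the signs of the off-diagonal blocks, and $\|P_+-P_-\|_{\rm HS}\gtrsim h^s$.

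For small $c'$, replacing $\Pi_\pm$ by $\widetilde\Pi_\pm$ leaves an eigengap of at least $a/4$. By (16), it moves the projectors by $O(c'h^s)$. For $\nu\le a/4$, the two-point arguments of Appendix A.4 therefore apply to the projectors. Inequality (15) and Jensen's inequality give the squared lower bounds for the excess risk. ∎
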